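# Informational externalities and consensus: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consensus theorem of Rosenberg, Solan and Vieille (2009). Finitely many discounting players share a prior and a payoff function. Payoffs depend only on an unknown parameter and on one's own action, are continuous on a compact metric action set, and have an integrable bound. In every equilibrium whose observation graph is strongly connected, expected limit payoffs coincide, and each player regards as optimal the limit actions that she observes. The proof uses two elementary deviations and Lévy's convergence theorem. The printed theorem extends the last conclusion to unobserved limit actions of a partly observed neighbor. We show that this extension is false.

*JEL classification:* C72; C73; D83; C11

## 1. Introduction

When people face the same decision and watch one another for a long time, do they come to agree on what to do? The question has been asked about agents who exchange posteriors (Geanakoplos and Polemarchakis, 1982), about neighbors in a network (Bala and Goyal, 1998; Gale and Kariv, 2003), and about players who experiment with bandit machines (Bolton and Harris, 1999).

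Rosenberg, Solan and Vieille (2009), henceforth RSV, gave an answer that allows for forward-looking players and arbitrary signals. Their main result, Theorem 2.3, says that in a connected population expected limit payoffs are equal, and players endorse their neighbors' limit actions.

Most of the work lies in showing that a player's own limit actions are optimal for her limit belief. RSV import from a companion paper a bound on the total cost of experimentation (Rosenberg, Solan and Vieille, 2010). They prove that the myopic values form a convergent submartingale, and identify its limit. They also prove that conditional expected payoffs converge uniformly over actions, first in mean and then almost surely. An imitation argument then gives the theorem.

We replace everything before the imitation argument by one inequality. Suppose that the current action lies in a small ball $K$. The continuation payoff is then at most a weighted average of the best payoff in $K$ and of the player's limit payoff. In equilibrium, it is at least the payoff from repeating a fixed action forever. *Both bounds are conditional expectations of real random variables that do not depend on the stage.* Lévy's theorem therefore carries the inequality to the limit, and it only remains to shrink $K$. We need no bound on total experimentation, no convergence of myopic values and no uniform convergence. The argument does not give a rate at which experimentation decays.

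Our hypotheses are slightly weaker than those of RSV: payoffs need only be integrable, and discount factors may differ. One clause of their statement, however, must be corrected. Their definition lets a player observe only some of her neighbor's limit actions, while the printed conclusion covers all of them. In that form the conclusion is false. We prove it for every observed set of limit actions. This gives the printed conclusion whenever the observer knows the whole set, as in the usual network models.

Section 2 contains the model and the statements. Section 3 relates them to earlier work, Section 4 gives the counterexample, and Section 5 contains the proofs.

## 2. Model and main results

### 2.1. Setup

There is a finite set $I$ of players. A parameter $\omega$ is drawn from a measurable space $\Omega$ according to a common prior. At stage $n\ge1$, player $i$ gets a signal $s^i_n$ in a measurable space $S$. She then picks an action $a^i_n$ in a compact metric space $(A,d)$, and earns $u(\omega,a^i_n)$. The profile of signals is drawn by an arbitrary transition probability from the parameter and all earlier signals and actions. Player $i$ has a discount factor $\delta_i\in[0,1)$.

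The function $u$ is jointly measurable and continuous in the action. We write $U(a):=u(\omega,a)$, and assume that
$$M:=\max_{a\in A}|U(a)|\quad\text{is integrable.}$$

### 2.2. Information and strategies

The private history $h^i_n$ consists of player $i$'s signals up to stage $n$ and her actions before stage $n$. It generates the $\sigma$-field $\mathcal H^i_n$. These $\sigma$-fields together generate $\mathcal H^i_\infty$. A behavior strategy $\sigma^i$ measurably assigns a distribution $\sigma^i_n(h^i_n)$ on $A$ to each private history. Probabilities and expectations refer to the profile $\sigma$ under consideration.

A profile is an *equilibrium* if every player with $\delta_i>0$ maximizes her expected discounted payoff, and every player with $\delta_i=0$ plays a myopically optimal action at each stage.

The *limit belief* $q^i_\infty$ is the conditional distribution of the random function $U$ given $\mathcal H^i_\infty$. It exists for any $\Omega$, because $U$ takes values in the separable Banach space $C(A)$, and every random element of a Polish space has a regular conditional distribution (Kallenberg, 2002, Theorem 6.3). Set
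$$u(q^i_\infty,a):=\int f(a)\,q^i_\infty(df),\qquad V^i:=\max_{a\in A}u(q^i_\infty,a),\qquad BR(q^i_\infty):=\operatorname*{argmax}_{a\in A}u(q^i_\infty,a).$$
Almost surely $\int\|f\|_\infty\,q^i_\infty(df)<\infty$, so $u(q^i_\infty,\cdot)$ is continuous and $BR(q^i_\infty)$ is closed and non-empty. The *limit payoff* $V^i$ is integrable; RSV denote it by $u_*(q^i_\infty)$. They place the belief on $\Omega$ itself, which gives the same objects whenever that belief exists.

### 2.3. Main results

We keep the numbering of RSV. Let $A^i_*$ be the set of limit points of $(a^i_n)_n$, called the *limit actions* of player $i$. Measurability of random compact sets refers to the Hausdorff metric. In particular, $A^i_*$ is $\mathcal H^i_\infty$-measurable.

**Proposition 2.1.** *In every equilibrium, $A^i_*\subseteq BR(q^i_\infty)$ almost surely, for each player $i$.*

**Definition 2.2.** Player $i$ *observes* player $j$ under $\sigma$ if there is a non-empty random compact set $B\subseteq A^j_*$ that is both $\mathcal H^i_\infty$-measurable and $\mathcal H^j_\infty$-measurable. Any such $B$ is called an *observed set* for $(i,j)$.

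The graph $G$ has an edge $i\to j$ when $i$ observes $j$. It is *connected* if a directed path leads from each player to each other player.

**Theorem 2.3.** *Let $\sigma$ be an equilibrium for which $G$ is connected.*

**P1.** *$\mathbf E[V^i]=\mathbf E[V^j]$ for all players $i$ and $j$.*

**P2.** *If $B$ is an observed set for $(i,j)$, then $B\subseteq BR(q^i_\infty)$ almost surely. In particular, $A^j_*\subseteq BR(q^i_\infty)$ almost surely whenever $A^j_*$ is $\mathcal H^i_\infty$-measurable.*

*For an arbitrary graph $G$, both claims hold for $i$ and $j$ in the same strongly connected component.*

RSV state **P2** with $A^j_*$ in place of $B$ whenever $i$ observes $j$. Their argument concerns a selection of $B$, and Section 4 shows that the conclusion can fail outside $B$.

For completeness, we also derive their result on observed payoffs.

**Theorem 2.4.** *Let $\sigma$ be an equilibrium for which $G$ is connected. Suppose that $U(a^i_n)$ is $\mathcal H^i_\infty$-measurable for all $i$ and $n$. Then*

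**P3.** *$V^i=V^j$ almost surely, for all players $i$ and $j$.*

## 3. Applications and related literature

### 3.1. Social networks

If $i$ sees every action of $j$, then $A^j_*$ is an observed set, and **P2** has its printed form. This is the case that Mossel, Sly and Tamuz (2015) quote from RSV and use.

Mossel, Mueller-Frank, Sly and Tamuz (2020) give a version of Proposition 2.1 for a compact parameter space and a jointly continuous payoff. In the 2018 preprint (Theorem 6), they describe their proof as following that of RSV.

The imitation principle appears in Bala and Goyal (1998) and Gale and Kariv (2003). Our use of it in Section 5.2 is that of RSV, except that we apply it to a dense sequence of selections, so as to reach every point of $B$. Section 5.3 is also their argument, adapted to integrable payoffs.

### 3.2. Strategic experimentation

For a single decision maker in a stationary environment, results on the optimality of limit actions go back to Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991).

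The deviation to a constant action is not new. It is inequality (1) in the preprint of Rosenberg, Solan and Vieille (2010), where it leads to a bound on the sum of the myopic losses. Related arguments appear in Huang, Strack and Tamuz (2024, Lemma 1) and Kaji, Kandori and Yamamoto (2026, Lemma C.3), in settings where the parameter is eventually learned. The device of maximizing over a small ball before passing to the limit is borrowed from Wald's (1949) consistency proof.

Our contribution is to combine the deviation and Wald's device in inequality (4) below. This reduces the problem to the convergence of countably many real martingales.

### 3.3. Getting to agreement

Take $A=[0,1]$ and $u(\omega,a)=-(1_E(\omega)-a)^2$ for an event $E\subseteq\Omega$. The only element of $BR(q^i_\infty)$ is $\mathbf P(E\mid\mathcal H^i_\infty)$. If $G$ is connected, Proposition 2.1 and **P2** show that these posteriors coincide in equilibrium. Thus the correction to **P2** does not affect this extension, due to RSV, of the theorem of Geanakoplos and Polemarchakis (1982).

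## 4. An example: unobserved limit actions

There are two players. The parameter is uniform on $\{-1,1\}$, the action set is $\{-1,0,1\}$, and
$$u(\omega,a)=\min\{0,\omega a\}.$$
Player 2 learns $\omega$ at stage 1. After each odd stage, the two players see each other's action. There are no other signals.

Let player 1 always play $0$. Let player 2 play $0$ at odd stages and $\omega$ at even stages. Both get the maximal payoff $0$ at every stage, so this is an equilibrium for all discount factors.

The constant set $\{0\}$ is an observed set in both directions, so $G$ is connected. Player 1 learns nothing about $\omega$. She values each of the actions $\pm1$ at $-1/2$, and hence $BR(q^1_\infty)=\{0\}$. But $A^2_*=\{0,\omega\}$. The inclusion $A^2_*\subseteq BR(q^1_\infty)$ therefore fails with probability one.

Requiring observation under every strategy profile would not restore the printed statement. In this game, the limit points of a player's odd-stage actions always form an observed set.

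## 5. Proofs

We use Lévy's theorem: if $X$ is an integrable real random variable and the $\sigma$-fields $\mathcal F_n$ increase and generate $\mathcal F_\infty$, then $\mathbf E[X\mid\mathcal F_n]\to\mathbf E[X\mid\mathcal F_\infty]$ almost surely (Kallenberg, 2002, Theorem 7.23).

We also note that every $\mathcal H^i_\infty$-measurable random action $b$ satisfies, almost surely,
$$\mathbf E[U(b)\mid\mathcal H^i_\infty]=u(q^i_\infty,b)\le V^i. \tag{1}$$
If $b$ takes finitely many values, the equality is the definition of $q^i_\infty$, applied on each event $\{b=c\}$. Any other $b$ is a pointwise limit of such random actions, and the equality passes to the limit by continuity and dominated convergence.

Fix a countable dense set $D\subseteq A$. Let $\mathcal K$ be the countable family of closed balls with center in $D$ and positive rational radius.

### 5.1. Proof of Proposition 2.1

Fix a player and drop her index. Let $\mathcal G_n$ be generated by $h_n$ and $a_n$, so that $\mathcal H_n\subseteq\mathcal G_n\subseteq\mathcal H_{n+1}$. Her continuation payoff is
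$$Y_n:=(1-\delta)\sum_{k\ge n}\delta^{k-n}U(a_k)=(1-\delta)U(a_n)+\delta Y_{n+1},\qquad |Y_n|\le M.$$
No deviation that starts at stage $n$ can raise $\mathbf E[Y_n]$. This is the Nash property if $\delta>0$, and myopic optimality if $\delta=0$.

**Step 1: two deviations.** For each $c\in A$, almost surely,
$$\mathbf E[U(c)\mid\mathcal H_n]\le\mathbf E[Y_n\mid\mathcal H_n]\le\mathbf E[Y_n\mid\mathcal G_n]. \tag{2}$$

If the first inequality failed with positive probability, the player would gain by playing $c$ forever after those histories $h_n$ at which it fails.

The second inequality is trivial for a pure strategy. In general, let $F\in\mathcal G_n$ be the event on which it fails. Change the strategy at stage $n$ only: if the drawn action puts $(h_n,a_n)$ in $F$, discard it and draw once more from $\sigma_n(h_n)$. This multiplies the law of the play by the density $1-1_F+\mathbf P(F\mid\mathcal H_n)$. The gain is
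$$\mathbf E\big[(\mathbf P(F\mid\mathcal H_n)-1_F)\,Y_n\big]=\mathbf E\big[1_F\,\big(\mathbf E[Y_n\mid\mathcal H_n]-\mathbf E[Y_n\mid\mathcal G_n]\big)\big],$$
which is positive unless $\mathbf P(F)=0$.

**Step 2: the main inequality.** Applying (1) to each $a_k$ gives $\mathbf E[Y_{n+1}\mid\mathcal H_\infty]\le V$. Hence
$$\mathbf E[Y_n\mid\mathcal G_n]\le\mathbf E[(1-\delta)U(a_n)+\delta V\mid\mathcal G_n]. \tag{3}$$
For $K\in\mathcal K$, put $U_K:=\max_{a\in K}U(a)$. The event $\{a_n\in K\}$ belongs to $\mathcal G_n$, and on it $U(a_n)\le U_K$. By (2) and (3), almost surely,
$$\mathbf E[U(c)\mid\mathcal H_n]\le\mathbf E[(1-\delta)U_K+\delta V\mid\mathcal G_n]\qquad\text{on }\{a_n\in K\}. \tag{4}$$

**Step 3: passing to the limit.** Both filtrations in (4) generate $\mathcal H_\infty$, so Lévy's theorem applies to both sides. Discard one null set for all $n$, all $c\in D$ and all $K\in\mathcal K$. On every remaining play, each ball $K\in\mathcal K$ that is visited infinitely often satisfies
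$$u(q_\infty,c)\le(1-\delta)\int\max_K f\;q_\infty(df)+\delta V\qquad\text{for all }c\in D.$$
The supremum of the left-hand side over $c\in D$ is $V$. Since $\delta<1$, it follows that
$$V\le\int\max_K f\;q_\infty(df). \tag{5}$$

Fix such a play and any $a\in A_*$. Choose balls $K_m\in\mathcal K$ that contain $a$ in their interior and whose diameters tend to $0$. Each is visited infinitely often, so (5) holds for each. For every $f\in C(A)$ we have $\max_{K_m}f\to f(a)$. Dominated convergence under $q_\infty$ gives $V\le u(q_\infty,a)$, that is, $a\in BR(q_\infty)$. ∎

### 5.2. Proof of Theorem 2.3

We need to pick points from a compact set measurably. The following lemma is classical (Castaing, 1967), and we include its proof.

**Lemma 5.1.** *There are Borel maps $b_1,b_2,\dots$ from the non-empty compact subsets of $A$ to $A$ such that $\{b_m(B):m\ge1\}$ is a dense subset of $B$, for every $B$.*

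*Proof.* List $\mathcal K$ as $K_1,K_2,\dots$. Starting from $B$, intersect successively with $K_m,K_1,K_2,\dots$, skipping any step that would give the empty set. This yields decreasing non-empty compact sets $B_k$. Since $\mathcal K$ separates points, their intersection is a single point $b_m(B)$. This point lies in $K_m$ whenever $B$ meets $K_m$, which gives density.

By induction on $k$, the set $\{B:B_k\cap C\ne\emptyset\}$ is Borel for every closed $C\subseteq A$. By compactness, the intersection of these sets over $k$ is $\{B:b_m(B)\in C\}$. Hence $b_m$ is Borel. ∎

Let $i\to j$, let $B$ be an observed set for $(i,j)$, and put $b:=b_m(B)$. Then $b$ is both $\mathcal H^i_\infty$-measurable and $\mathcal H^j_\infty$-measurable. By Proposition 2.1, it belongs to $BR(q^j_\infty)$. Applying (1) to each of the two players,
$$\mathbf E[V^j]=\mathbf E[u(q^j_\infty,b)]=\mathbf E[U(b)]=\mathbf E[u(q^i_\infty,b)]\le\mathbf E[V^i]. \tag{6}$$
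Thus the expected limit payoff cannot increase along an edge. It is therefore constant on each strongly connected component, which proves **P1**.

If $i$ and $j$ are in the same component, (6) is then an equality. Since $u(q^i_\infty,b)\le V^i$, we get $b_m(B)\in BR(q^i_\infty)$ almost surely, for every $m$. These points are dense in $B$ and $BR(q^i_\infty)$ is closed, so $B\subseteq BR(q^i_\infty)$ almost surely. Finally, if $A^j_*$ is $\mathcal H^i_\infty$-measurable, it is itself an observed set. This proves **P2**. ∎

### 5.3. Proof of Theorem 2.4

Let $i\to j$, and take $b$ as above. Let $n_k$ be the first stage at which $d(a^j_n,b)<1/k$. These stages are almost surely finite and are $\mathcal H^j_\infty$-measurable. Hence $U(b)=\lim_k U(a^j_{n_k})$ is $\mathcal H^j_\infty$-measurable, up to a null set.

By (1) and Proposition 2.1, $V^j=U(b)$ almost surely. By (1) and **P2**,
$$V^i=\mathbf E[U(b)\mid\mathcal H^i_\infty]=\mathbf E[V^j\mid\mathcal H^i_\infty].$$
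The function $\varphi(x)=\sqrt{1+x^2}$ is strictly convex and has linear growth. Jensen's inequality gives $\mathbf E[\varphi(V^i)]\le\mathbf E[\varphi(V^j)]<\infty$, with equality only if $V^i=V^j$ almost surely. Every edge of $G$ lies on a directed cycle, so equality holds on every edge. Since $G$ is connected, **P3** follows. ∎
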